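# Sharp trial thresholds limit the estimation of time-varying entropy flow in kinetic Ising networks of bounded gain

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy flow measures the irreversibility of neuronal activity. Ishihara and Shimazaki estimate it bin by bin by fitting a time-dependent kinetic Ising model to $L$ trials of $N$ neurons. How far any method can reduce the number of trials has remained open. We answer this question in the worst case, as $N\to\infty$, for fully observed networks with bounded coupling norm and bounded mean inputs, whose preceding activity has a nondegenerate covariance and satisfies a Poincaré inequality. The population entropy flow per neuron can be estimated consistently if and only if $L\ge N/(\log N)^{o(1)}$. When the preceding activity is uniform, the threshold is $L\gg N/\log N$. The contributions of individual neurons require exactly $L\gg N$. In contrast, if firing rates agree in the two bins, $N^{1-c}$ trials give every contribution to any fixed accuracy, with $c>0$ depending on that accuracy. The estimators use no mean-field approximation, and the lower bounds hold for every algorithm. Changing firing rates therefore make entropy flow polynomially more costly to measure.

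## Introduction

Systems that violate detailed balance dissipate entropy into their surroundings [2], and the resulting time asymmetry varies with cognitive demand in the brain [3]. The kinetic Ising model connects this asymmetry to interactions among neurons. Its steady-state entropy production has been studied through mean-field theories [4], exact solutions [5], and variational bounds [6]. Ishihara and Shimazaki [1] extended the analysis to nonstationary activity. They fit time-dependent fields and couplings to repeated trials and then approximate each neuron's entropy flow. Their simulations show how parameter errors depend on trials and population size, and they identify scale as a limitation of the method.

A single summary can need far less data than the model behind it. The entropy of a distribution on $n$ symbols can be estimated from order $n/\log n$ samples [7, 8]. Kong and Valiant [11] estimated the optimal error of an $N$-dimensional regression from $N^{1-c}$ samples, assuming Gaussian covariates in the logistic case. Chen, Liu and Mukherjee [12] treated generalized linear models with order $N$ samples and covariates that are Gaussian or linear images of independent variables. These results suggest a polynomial saving for entropy flow. However, they do not cover the dependent binary activity of a recurrent network. Moreover, entropy flow evaluates the model on the *next* bin's activity, whose distribution can differ from the one used for fitting.

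In this study, we find the trial thresholds for networks satisfying the regularity conditions stated below. A polynomial saving is possible at constant firing rates. When rates change, at most a logarithmic factor can be saved. If the preceding activity also has unknown correlations, no fixed power of the logarithm can be saved by a consistent estimator. To our knowledge, these are the first matching bounds on the trials needed for entropy flow in this model.

The proofs build on moment matching and polynomial approximation [8–10], unbiased polynomial statistics [11], and the conditional second-moment method [13]. We add two constructions. One approximates the coupling matrix of a non-Gaussian network, in operator norm, by expressions that have unbiased estimators. The other is a chain of hidden correlations that suppresses the information about a neuron's response to a rate change by any prescribed power of $L/N$.

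Results defines the problem, states the thresholds, and describes both constructions. Discussion gives their scope. The proofs follow in Methods and a Supplementary Note.

## Results

### The kinetic Ising model and its entropy flow

Fix a time bin $t$, and write $X=\mathbf x_{t-1}$ and $Y=\mathbf x_t$ for the activity patterns in $\{0,1\}^N$. Given $X$, the neurons fire independently:

$$
p(y\mid x)=\prod_{i=1}^N e^{y_ih_i(x)-\psi(h_i(x))},\qquad h_i(x)=\theta_i+w_i\cdot x,
$$

where $\psi(h)=\log(1+e^h)$. The vectors $w_i$ are the rows of the coupling matrix $J$, and $r=\psi'$ is the logistic function. The data are $L$ independent copies of $(X,Y)$. The entropy flow is

$$
\sigma=E\log\frac{p(Y\mid X)}{p(X\mid Y)}=\sum_i\sigma_i .
$$

Both directions use the parameters of bin $t$, as in the definition and the mean-field derivation in [1].

Let $m=EX$, $m'=EY$, $\tilde X=X-m$ and $\tilde Y=Y-m'$. Define the mean input $g_i=h_i(m)$, the rate change $d=m'-m$, and the input shifts $\delta=Jd$. The contribution of neuron $i$ is $\sigma_i=F_i(\delta_i)$, where

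$$
\begin{aligned}
F_i(u)={}&E\big[Y_i(g_i+w_i\cdot\tilde X)-\psi(g_i+w_i\cdot\tilde X)\big]\\
&-E\big[X_i(g_i+u+w_i\cdot\tilde Y)-\psi(g_i+u+w_i\cdot\tilde Y)\big].
\end{aligned}\tag{1}
$$

Each $F_i$ is 1-Lipschitz.

### Regular transitions

Let $\Delta_af$ be the change in $f$ when coordinate $a$ is flipped. We call a transition **$K$-regular** if:

- **(R1)** The operator norm satisfies $\|J\|\le K$, and $|g_i|\le K$ for all $i$.
- **(R2)** $\operatorname{Cov}(X)\succeq I/K$.
- **(R3)** $\operatorname{Var}f(X)\le K\sum_aE(\Delta_af(X))^2$ for every $f$.

The constant $K$ is known and may be large. The norm condition allows dense couplings of Sherrington–Kirkpatrick size, strong sparse couplings, and any degree of asymmetry. The Poincaré inequality (R3) excludes macroscopic trial-to-trial fluctuations.

The uniform initial distribution used for data generation in [1] satisfies (R2) and (R3). Both properties pass from $X$ to $Y$ with a larger constant (Lemma 1). Thus, every fixed bin of a uniformly initialized network is regular if (R1) holds up to that bin.

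### Thresholds for the number of trials

An estimator is *consistent* over a class if its error tends to zero in probability, uniformly over the class, as $N\to\infty$ with $L=L(N)$.

**Theorem 1.** Fix $K\ge10$.

**(a)** A consistent estimator of $\sigma/N$ over all $K$-regular transitions exists if and only if
$$\limsup_{N\to\infty}\frac{\log(N/L)}{\log\log N}\le0 .$$

**(b)** Over $K$-regular transitions with uniform $X$, one exists if and only if $L\log N/N\to\infty$.

**(c)** In either class, the individual contributions can be estimated consistently in the loss $N^{-1}\sum_i|\hat\sigma_i-\sigma_i|$ if and only if $L/N\to\infty$.

### Estimating entropy flow without fitting the couplings

**Theorem 2.** For every $K$ and $\varepsilon>0$, there are $c>0$ and $B<\infty$ for which the following accuracies are attainable with probability tending to one, uniformly over $K$-regular transitions.

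**(a)** $|\hat\sigma-\sigma|\le\varepsilon N$ from $N/(\log N)^c$ trials.

**(b)** $|\hat\sigma-\sigma|\le\varepsilon N$ from $BN/\log N$ trials, if $X$ is uniform.

**(c)** $\sum_i|\hat\sigma_i-\sigma_i|\le\varepsilon N$ whenever $L/N\to\infty$.

**(d)** $\max_i|\hat\sigma_i-\sigma_i|\le\varepsilon$ from $N^{1-c}$ trials, if $m'=m$.

We show that all the functions $F_i$ can be estimated from $N^{1-c}$ trials. This gives (d), since then $\delta=0$. The remaining cost comes from the shifts $\delta_i$. Their individual estimates are too noisy when $L\ll N$, but the noise can be removed from a population average.

### Networks that hide their entropy flow

**Theorem 3.** There are constants $a_k>0$ for integers $k\ge0$, and $\kappa(\gamma)>0$ for $0<\gamma\le1$, with the following property. Fix $k$ and $\gamma$. If $N$ is large and

$$
L\le a_k\frac{N}{(\gamma^2\log N)^{2/(k+2)}},\tag{2}
$$

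then every estimator of $\sigma$ errs by at least $\kappa(\gamma)128^{-k}N$, with probability at least $1/3$, on some 10-regular transition. In this transition, $J$ has rank at most one and norm at most $10\gamma$. The law of $X$ is an equilibrium pairwise Ising model, which is uniform when $k=0$.

The networks are built as follows. Use spins $s=2x-1$, and set

$$
\lambda=\tfrac18,\qquad n=\Big\lfloor\frac N{k+2}\Big\rfloor,\qquad M=\lfloor\lambda^{2k}n\rfloor,\qquad\beta=2\gamma\lambda^{-k}.
$$

Choose disjoint source blocks $B_0,\dots,B_k$ of size $n$, and $M$ other neurons as targets. Let $u_0$ be the all-ones vector, and let $u_1,\dots,u_k\in\{\pm1\}^n$ be hidden patterns. Define

$$
z_j=u_j\cdot s_{B_j}/\sqrt n,\qquad e_0=z_0,\qquad e_j=z_j-\lambda e_{j-1}.
$$

The law of $X$, and the input to a target with gain $\xi_i$, are

$$
\mu(s)\propto\exp\Big[\frac12\sum_{j=0}^k(z_j^2-e_j^2)\Big],\qquad h_i=\frac{2\beta\xi_ie_k}{\sqrt n}.\tag{3}
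$$

Neurons in $B_0$ have constant input $\log3$, so their rates rise from $1/2$ to $3/4$. All remaining inputs vanish.

A target's input has order $\xi_i/\sqrt n$ on $X$ but order $\xi_i$ on $Y$. Its gain therefore barely affects the observed spikes, while it contributes about $\log\cosh(\gamma\xi_i)$ to the entropy flow. For $k\ge1$, even the weak input on $X$ is concealed, because computing $e_k$ requires the hidden patterns.

The obstruction also survives pooling over time. For $k=0$, it holds for $T$ recorded transitions with $LT$ in place of $L$, even when the couplings are constant and the fields change only once (see Methods).

## Discussion

The method of [1] sums estimates for individual neurons. Theorem 1(c) shows that no choice of prior, smoother, or mean-field correction makes those estimates uniformly consistent over regular transitions with $L=O(N)$. Their sum is easier to estimate, and parts (a) and (b) give the full extent of that advantage. By Theorem 3, the exponent $c$ in Theorem 2(a) must be $O(1/\log(1/\varepsilon))$ when $K\ge10$.

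The difficulty lies in the backward term of Eq. 1. Trial-to-trial fluctuations probe changes in population rate of size $N^{-1/2}$, whereas a stimulus can produce a change of order one. The backward term extrapolates each neuron's response across this gap. At constant rates the gap disappears, and the polynomial saving found by Kong and Valiant [11] for Gaussian covariates extends to recurrent binary networks.

These results are asymptotic and concern the worst case in a correctly specified, fully observed model. They do not assess the 80-neuron recordings in [1], and the estimators' constants are too large for practical use. Fixed $K$ also keeps firing probabilities away from zero. We have not determined the best exponents at fixed accuracy. For later bins of a uniformly initialized network, we place the required trials between order $N/\log N$ and $N/(\log N)^c$ without locating them exactly.

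## Methods

### Conventions and standard inequalities

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_q$ for the $L^q$ norm. Entrywise products satisfy $\|A\circ B\|\le\|A\|\|B\|$. Constants $C,c>0$ may change between lines and never depend on $N$ or on the particular transition. We take $N$ large and use the following results.

- **Burkholder** [15]. For martingale differences and $q\ge2$, $\|\sum y_l\|_q\le q(\sum\|y_l\|_q^2)^{1/2}$.
- **Rosenthal** [16]. For independent centered variables and $q\ge2$, $\|\sum y_l\|_q\le C\sqrt q(\sum Ey_l^2)^{1/2}+Cq(\sum E|y_l|^q)^{1/q}$.
- **Polynomial approximation** [17]. A 1-Lipschitz function on $[-R,R]$ is within $CR/D$ of a polynomial of degree $D$ (Jackson). For bounded continuous $f$ and $a,\varepsilon>0$, some polynomial satisfies $|P(y)-f(y)|\le\varepsilon e^{a|y|}$ on $\mathbb R$ (Bernstein).
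- **Eldan–Koehler–Zeitouni** [14, Theorem 1]. If a law on $\{\pm1\}^N$ is proportional to $e^{s^\top As/2}$ with $0\preceq A\prec I$, then $(1-\|A\|)\operatorname{Var}f\le\sum_aE\operatorname{Var}(f\mid s_{\setminus a})$.

### Variance inequalities

**Lemma 1.** For a $K$-regular transition, the pair $(X,Y)$ satisfies (R3), and $Y$ satisfies (R2), with constants depending only on $K$.

*Proof.* Condition on $X=x$, and let $\chi_i$ be $Y_i$ standardized to mean zero and variance one. Flipping $x_a$ changes the law of $Y$ by the likelihood ratio $\Lambda_a=\prod_i(1+A_{ia}\chi_i)$, where

$$
A_{ia}=\frac{r(h_i\pm J_{ia})-r(h_i)}{\sqrt{r'(h_i)}}=\pm\sqrt{r'(h_i)}\,J_{ia}+O(J_{ia}^2).
$$

The sign depends only on $x_a$, and we used $|r''(h+y)|\le e^{|y|}r'(h)$. The matrix $J\circ J$ has row and column sums at most $K^2$, so $\|A\|\le C$.

The Gram matrix of the variables $\Lambda_a-1$ has entries $\sum_{S\ne\emptyset}\prod_{i\in S}A_{ia}A_{ib}$. In the semidefinite order it is at most $\sum_{j\ge1}(A^\top A)^{\circ j}/j!$, whose norm is at most $e^{\|A\|^2}$. For $\varphi(x)=E[f(x,Y)\mid x]$, we have

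$$
\Delta_a\varphi=E[\Lambda_a\Delta_af\mid x]+\operatorname{Cov}(f,\Lambda_a\mid x).
$$

The Gram bound therefore gives

$$
\sum_a(\Delta_a\varphi)^2\le C\sum_aE[(\Delta_af)^2\mid x]+C\operatorname{Var}(f\mid x).
$$

Now write $\operatorname{Var}f=\operatorname{Var}\varphi+E\operatorname{Var}(f\mid X)$. Apply (R3) to $\varphi$ and the Efron–Stein inequality to the conditional variance. This proves the first claim.

For the second, $\operatorname{Cov}(Y)\succeq\operatorname{diag}(Er'(h_i(X)))\succeq cI$, because each input has bounded mean and variance. ∎

Let $\Xi$ be any binary vector satisfying (R3) with a bounded constant, and let $Z=\Xi-E\Xi$. By tensorization of variance, this includes a stack of independent trials.

We say that functions $z_i(\Xi)$ have **slope at most $\Gamma$** if there are functions $G_i(\Xi)$ with $\|G_i\|_4\le\Gamma$ such that, for every value of $\Xi$ and every $v$,

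$$
\sum_a\Big(\sum_iv_i\Delta_az_i\Big)^2\le\sum_iv_i^2G_i^2.\tag{4}
$$

The $z_i$ may also depend on randomness independent of $\Xi$. In that case, the left side of Eq. 4 and the variances in (ii) below are averaged over that randomness.

**Lemma 2.**

(i) For unit $u$, $Ee^{c|u\cdot Z|}\le C$. Hence $\|u\cdot Z\|_q\le Cq$.

(ii) If $z$ has slope at most $\Gamma$ and $\tilde z=z-E_\Xi z$, then
$$\operatorname{Var}(v\cdot z)\le C\Gamma^2|v|^2,\qquad\operatorname{Var}(\tilde z^\top UZ)\le C\Gamma^2\|U\|_F^2.$$

(iii) If the rows of $W$ have norm at most $R$, the functions $f(b_i+w_i\cdot Z)$ have slope at most
$$C_R\|W\|\max_i\Big\|\sup_{|y|\le R}(|f'|+|f''|)(b_i+w_i\cdot Z+y)\Big\|_4 .$$

*Proof.* For (i), we follow [18]. Put $\phi(a)=Ee^{au\cdot Z}$. Applying (R3) to $e^{au\cdot Z/2}$ gives $\phi(a)\le\phi(a/2)^2/(1-Ca^2)$ for small $|a|$. Iteration bounds $\phi(a)$.

The first claim in (ii) is immediate from (R3). For the second,

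$$
\Delta_a(\tilde z^\top UZ)=\sum_i(UZ)_i\Delta_az_i\pm\sum_iU_{ia}\tilde z_i\pm\sum_iU_{ia}\Delta_az_i .
$$

Square each term, sum over $a$, and take expectations. Each result is at most $C\Gamma^2\|U\|_F^2$. For the first term, use Eq. 4, Cauchy–Schwarz, and (i). For the second, use the first claim. For the third, apply Eq. 4 to each column of $U$.

For (iii), Taylor's formula gives $\Delta_az_i=\pm f'W_{ia}+\frac12f''W_{ia}^2$, with $f''$ evaluated within $R$ of the input. Bounding row and column sums gives $\|W\circ W\|\le R\|W\|$, and Eq. 4 follows. ∎

### Unbiased estimation of polynomial expressions

Now take $\Xi=(X,Y)$. Let $W$ be a matrix with $N$ rows and $O(N)$ columns that depends on the transition and satisfies $\|W\|\le C$.

We call $W$ **estimable** if, for every $\sqrt N\le n\le N/2$, it has an unbiased estimator $\hat W$ using $Cn$ trials with the following properties. With $V=N/n$, for all $U$, $u$, rows $i$, and $2\le q\le\log N$,

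- **(E1)** $\operatorname{Var}\langle\hat W,U\rangle\le V^C\|U\|_F^2/N$;
- **(E2)** $\|(\hat w_i-w_i)\cdot u\|_q\le V^C\sqrt{q/N}\,|u|$;
- **(E3)** $\big\||\hat w_i|\big\|_q\le V^C$.

A vector $b$ is estimable if $\operatorname{diag}(b)$ is, with a diagonal estimator. Different estimates, including copies of the same one, always use disjoint trials.

Known matrices of bounded norm are estimable. So are $m$ and $m'$, by sample means. Sums and right multiplication by known matrices of bounded norm preserve estimability. Left multiplication by an estimable diagonal matrix $B$ does too, by independence and the identity $\hat B\hat W-BW=\hat B(\hat W-W)+(\hat B-B)W$.

**Lemma 3.** If $W^1,\dots,W^k$ are estimable, with $k$ fixed, and $z_i=\prod_j(w_i^j\cdot Z)$, then $Ez$ and $\operatorname{Cov}(z,Z)$ are estimable.

*Proof.* Take independent estimates $\hat W^j$. From $k+1$ fresh trials, form

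$$
\hat z_i=\prod_{j=1}^k\hat w_i^j\cdot(\Xi^0-\Xi^j).
$$

Form $\hat z'$ from the same matrices and another $k+1$ trials. We estimate $\operatorname{Cov}(z,Z)$ by averaging $\frac12(\hat z-\hat z')(\Xi^0-\Xi'^0)^\top$ over $n$ such groups of trials.

*Conditional mean.* Given the $\hat W^j$, row $i$ of the estimator has mean $T(\hat w_i^1,\dots,\hat w_i^k)$, where

$$
T(v^1,\dots,v^k)=E\Big[Z\prod_j(v^j\cdot Z)\Big].
$$

This map is multilinear, so the estimator is unbiased. Lemma 2(i) gives $|T|\le C\prod_j|v^j|$, which proves (E3) for the conditional mean.

Replace the estimated arguments by the true ones, one at a time. Each difference is linear in one $\hat W^j-W^j$, with coefficients independent of it. When tested against $U$, the coefficient of row $i$ has norm at most $C|u_i|$ times the product of the other row norms. Since $L^q$ norms of independent factors multiply, (E1) and (E2) follow for the conditional mean.

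*Sampling error, (E1).* By Lemma 2(ii), it suffices to show that $\hat z$ has slope at most $V^C$ as a function of the stacked trials. Absorb the differences $\Xi^0-\Xi^j$ into the matrices, and let $Z$ temporarily denote the centered stack. For nonempty $S\subseteq\{1,\dots,k\}$, let $\hat W_S$ be the entrywise product of the matrices indexed by $S$. Then

$$
\Delta_a\hat z_i=\sum_{S\ne\emptyset}(\pm1)^{|S|}(\hat W_S)_{ia}\prod_{j\notin S}(\hat w_i^j\cdot Z).
$$

Replacing factors one at a time and using (E1) and (E3) gives $\operatorname{Var}(\sum_iv_i(\hat W_S)_{ia})\le V^C|v|^2/N$. Since $\|E\hat W_S\|\le C$, summation over $a$ yields $E|\hat W_S^\top v|^2\le V^C|v|^2$.

The factors outside $S$ are independent of $\hat W_S$. Thus Eq. 4 holds with

$$
G_i^2=V^C\sum_SE_{\hat W}\prod_{j\notin S}(\hat w_i^j\cdot Z)^2,
$$

and $\|G_i\|_4\le V^C$ by Lemma 2(i) and (E3). The same argument with exact matrices gives bounded slope for $z$, and hence $\|\operatorname{Cov}(z,Z)\|\le C$.

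*Sampling error, (E2) and (E3).* Condition on the matrices and divide row $i$ by $\prod_j|\hat w_i^j|$, whose $L^q$ norm is at most $V^C$. The error is then $S_n=\sum_{l\le n}y_l$, with independent centered vectors satisfying

$$
\|u\cdot y_l\|_q\le(Cq)^{k+1}|u|/n,\qquad\big\||y_l|\big\|_q\le(Cq)^k\sqrt N/n .
$$

For $4\le q\le\log N$, Rosenthal's second term is negligible, so $\|u\cdot S_n\|_q\le C\sqrt{q/n}\,|u|$. Smaller $q$ follow by monotonicity. This proves (E2).

Next, write $|S_n|^2=\sum_l|y_l|^2+2\sum_lS_{l-1}\cdot y_l$. Apply Burkholder's inequality to the centered first sum and to the second sum. Partial sums have smaller $L^q$ norms than $S_n$, so

$$
\big\||S_n|\big\|_q^2\le CV+(Cq)^{k+2}n^{-1/2}\big\||S_n|\big\|_q .
$$

This proves (E3). To estimate $Ez$, average $\hat z$ and repeat the argument with the first claim of Lemma 2(ii). ∎

### Polynomial expressions for the model parameters

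Call a matrix **approximable** if, for every $\varepsilon>0$, it is within $\varepsilon$ in operator norm of an estimable matrix, uniformly over regular transitions. For vectors, we use the maximum norm.

Approximability is preserved by the operations above and by uniform limits. By Weierstrass's theorem, it is also preserved by entrywise reciprocals of vectors with entries in a fixed interval $[c,C]$.

**Lemma 4.** The vector $g$, the matrix $J$, and each vector $(F_i(u))_i$ with $u$ fixed are approximable.

*Proof.* Write $\Sigma_X=\operatorname{Cov}(X)$.

*Linearization.* Take $(b,W)$ and $(b',W')$ with bounded intercepts and row norms. Let $H=b+W\tilde X$, $H'=b'+W'\tilde X$, and $\epsilon=\max_i(|b_i-b_i'|+|w_i-w_i'|)$. We claim that

$$
\big\|\operatorname{Cov}(r(H)-r(H'),X)-\operatorname{diag}(Er'(H))(W-W')\Sigma_X\big\|\le C\epsilon\,\Gamma,\tag{5}
$$

where $\Gamma=1+\|W\|+\|W'\|$.

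Set $\rho_i=\int_0^1r'(H_i'+\tau(H_i-H_i'))\,d\tau$. These functions have slope at most $C\Gamma$ by Lemma 2(iii). With $p_i=w_i-w_i'$, row $i$ of the covariance equals

$$
(b_i-b_i')\operatorname{Cov}(\rho_i,X)+(E\rho_i)\Sigma_Xp_i+E[\tilde\rho_i(p_i\cdot\tilde X)\tilde X].
$$

The first terms form a matrix of norm at most $C\epsilon\Gamma$. In the second, $E\rho_i=Er'(H_i)+O(\epsilon)$. Testing the third against unit vectors $v$ and $y$ gives $\operatorname{Cov}(\tilde\rho^\top U\tilde X,y\cdot X)$, where $U$ has rows $v_ip_i$. Since $\|U\|_F\le\epsilon$, Lemma 2(ii) proves Eq. 5.

*Nonlinear operations.* If $b$ and $W$ are approximable, then so are $Ef(b+WZ)$ for $f\in\{\psi,r,r'\}$ and $\operatorname{Cov}(r(b+W\tilde X),X)$. To see this, first replace $(b,W)$ by nearby estimable quantities, using Lipschitz continuity and Eq. 5.

Next, apply Bernstein's theorem to $f''$ and integrate twice. This gives a polynomial $P$ such that $P-f$ and its first two derivatives are bounded by $\varepsilon e^{a|y|}$. For small fixed $a$, Lemma 2 shows that replacing $f$ by $P$ costs at most $C\varepsilon$. The resulting expressions are estimable by Lemma 3.

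*Convergence.* Starting from $(b^0,W^0)=(0,0)$, put $H^s=b^s+W^s\tilde X$ and iterate

$$
(b_i^{s+1},w_i^{s+1})=(b_i^s,w_i^s)-\frac{\eta}{Er'(H_i^s)}\,E\big[(r(H_i^s)-Y_i)(1,\tilde X)\big].
$$

This is gradient descent on neuron $i$'s expected logistic loss, whose minimizer is its true parameter $(g_i,w_i)$.

On the ball of radius $2K$ about this point, $Er'(H_i)\ge c$, and the Hessian lies between $cI$ and $CI$. For the lower Hessian bound, restrict the expectation to $|H_i|\le R$ with $R$ a large constant. By (R2) and the fourth moments in Lemma 2(i), this event carries at least half the second moment of every affine function of $X$.

For small fixed $\eta$, the iterates therefore stay in this ball, and every row error is at most $C\varrho^s$ for some $\varrho<1$. Each iterate is approximable by the preceding step. Since $E[Y\mid X]=r(g+J\tilde X)$, Eq. 5 gives

$$
\|W^{s+1}-J\|\le(1-\eta/K)\|W^s-J\|+C\varrho^s(1+\|W^s-J\|).
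$$

Thus $W^s\to J$ uniformly in operator norm, so $g$ and $J$ are approximable. Eq. 1, Lemma 3, and the nonlinear operations now give the claim for $F_i(u)$. ∎

### Averaging over the input shifts

We prove Theorem 2 with errors $C\varepsilon$, where $C$ depends only on $K$. We may assume that $1/\varepsilon$ is an integer.

Use (E2) with $q=\log N$, Markov's inequality, and a union bound. These show that any approximable vector can be estimated within $\varepsilon$ in every coordinate from $N^{1-c}$ trials, with probability tending to one.

Apply this to $F_i(u)$ on the grid $\varepsilon\mathbb Z\cap[-1/\varepsilon,1/\varepsilon]$. Interpolate linearly and extend by constants. With probability tending to one, the resulting functions are 3-Lipschitz, bounded by $C/\varepsilon$, and satisfy

$$
|\hat F_i(u)-F_i(u)|\le\varepsilon(2+u^2)\quad\text{for all }i,u.\tag{6}
$$

Taking $u=0$ proves **Theorem 2(d)**. We condition on these functions below.

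Choose an estimable $W$ with $\|W-J\|\le\varepsilon$, and set $\bar\delta=Wd$. Since $|d|\le\sqrt N$ and $|\delta|\le K\sqrt N$,

$$
\frac1N\sum_i|\hat F_i(\bar\delta_i)-\sigma_i|\le C\varepsilon.\tag{7}
$$

Let $\hat d$ be the mean of $Y-X$ over $n$ fresh trials. Then $\hat\delta=\hat W\hat d$ is unbiased for $\bar\delta$. Write $\hat\delta-\bar\delta=(\hat W-W)\hat d+W(\hat d-d)$ and use $|\hat d|\le\sqrt N$ to obtain

$$
\|\operatorname{Cov}(\hat\delta)\|\le V^C,\qquad\|\hat\delta_i-\bar\delta_i\|_q\le V^C\sqrt q.\tag{8}
$$

If $L/N\to\infty$, average a diverging number of copies with $n=\lfloor N/2\rfloor$ and insert the result into $\hat F_i$. Eqs. 7 and 8 prove **Theorem 2(c)**.

For part (a), put $\ell=\log N$, $R=\ell^{0.6}$ and $D=\lceil\ell^{0.7}\rceil$. Choose $V_0=\ell^{c_0}$ with $c_0>0$ so small that $V_0^C\le\ell^{0.05}$ in Eq. 8. Use one estimate with $V=V_0$ to select $\mathcal I=\{i:|\hat\delta_i|\le R\}$.

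Taking $q=\ell$ shows that all errors in this estimate are at most $e^2\ell^{0.55}$, with probability at least $1-1/N$. On that event, $|\bar\delta_i|\le2R$ on $\mathcal I$. At most $4|\bar\delta|^2/R^2=o(N)$ neurons are omitted, and their contribution to $N^{-1}\sum_i\hat F_i(\bar\delta_i)$ vanishes.

Jackson's theorem gives polynomials $P_i(u)=\sum_{j\le D}p_{ij}u^j$ within $CR/D=o(1)$ of $\hat F_i$ on $[-2R,2R]$. They are bounded on $[-1,1]$, so $|p_{ij}|\le C^D$. Take $D$ fresh estimates $\hat\delta^1,\dots,\hat\delta^D$ with $V=DV_0$, and set

$$
\hat\sigma=\sum_{i\in\mathcal I}\sum_{j\le D}p_{ij}\,\hat\delta_i^1\cdots\hat\delta_i^j .
$$

This uses $O(N/V_0)$ trials in total and has conditional mean $\sum_{i\in\mathcal I}P_i(\bar\delta_i)$.

Let $\Sigma=\operatorname{Cov}(\hat\delta^1)$. On $\mathcal I$, the covariance matrix of the degree-$j$ products is

$$
(\bar\delta\bar\delta^\top+\Sigma)^{\circ j}-(\bar\delta\bar\delta^\top)^{\circ j}.
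$$

Binomial expansion bounds its norm by $(4R^2+\|\Sigma\|)^j$. Hence $\operatorname{Var}(\hat\sigma/N)\le\ell^{CD}/N\to0$. Together with Eq. 7, this proves **Theorem 2(a)** for any $c<c_0$. Part (b) is proved in the Supplementary Note.

### Regularity and entropy flow of the hiding networks

We return to Eq. 3 and its notation. From here on, constants may depend on $k$ but not on $\gamma$.

It is convenient to compare $\mu$ with a sequential law $\tilde\mu$. Under $\tilde\mu$, the spins in $B_j$ for $j\ge1$ are conditionally independent given earlier blocks, with means $u_{j,a}\tanh(\lambda e_{j-1}/\sqrt n)$. All other spins are fair and independent.

Under this law, $e_j$ is a conditionally centered, normalized sum of $n$ spins plus a remainder. The remainder is at most $\min(\lambda|e_{j-1}|,|e_{j-1}|^3/n)$ in absolute value. Thus the $e_j$ are uniformly sub-Gaussian, and their covariance matrix tends to $I$.

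Direct multiplication gives $\mu\propto e^{-\mathcal E}\tilde\mu$, where

$$
0\le\mathcal E=\sum_{j<k}\Big[\frac{\lambda^2e_j^2}2-n\log\cosh\frac{\lambda e_j}{\sqrt n}\Big]\le\frac1n\sum_{j<k}e_j^4 .
$$

Consequently, $\chi^2(\mu\|\tilde\mu)=O(n^{-2})$. For $L\le N$, replacing $\mu$ by $\tilde\mu$ changes the law of all the data by $o(1)$ in total variation.

Suppose that $\sum_i\xi_i^4\le2M$. We check 10-regularity under $\mu$.

**(R1).** All spins are centered, so $g_i\in\{0,\log3\}$. Also, $|\xi|^2\le\sqrt2M$, and
$$\|J\|\le\frac{4\beta|\xi|}{\sqrt{n(1-\lambda^2)}}\le10\gamma.$$

**(R2).** The $\chi^2$ bound shows that $\operatorname{Cov}(e)\to I$ under $\mu$ as well. Since $z_j=e_j+\lambda e_{j-1}$, we have $\operatorname{Cov}(z)\succeq((7/8)^2-o(1))I$. The products $u_{j,a}s_a$ are exchangeable within each block. The remaining eigenvalues of $\operatorname{Cov}(s)$ are therefore $1$ and $(n-Ez_j^2)/(n-1)\to1$. Hence $\operatorname{Cov}(X)=\operatorname{Cov}(s)/4\succeq I/10$.

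**(R3).** The map $e\mapsto z$ has singular values in $[7/8,9/8]$. The interaction matrix of $\mu$ thus has spectrum in $[-15/49,17/81]$, an interval shorter than $0.6$. Adding a multiple of $I$ leaves $\mu$ unchanged, so [14] gives (R3) with constant 1.

Each neuron in $B_0$ contributes $(\log3)/4$ to the entropy flow, and the other non-targets contribute zero. For a target, write $H_i=h_i/2$. Then

$$
\sigma_i=E[s_i(Y)H_i(X)-\log\cosh H_i(X)]-E[s_i(X)H_i(Y)-\log\cosh H_i(Y)].
$$

The source spins in $Y$ are independent, and $Ee_k(Y)=(-\lambda)^k\sqrt n/2$. Therefore $H_i(X)$ and $H_i(Y)-(-1)^k\gamma\xi_i$ both have $L^1$ norm $O(|\xi_i|/\sqrt n)$. Since $Es_i(X)=0$,

$$
\sigma_i=\log\cosh(\gamma\xi_i)+O(|\xi_i|/\sqrt n).\tag{9}
$$

### Two gain distributions with matching moments

**Lemma 5.** For every even $D\ge2$, there are symmetric probability laws $\pi_\pm$ on $[-D,D]$ whose moments agree through degree $D$ and whose fourth moments are at most 1. They satisfy

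$$
\Big|\int\log\cosh(\gamma x)\,d(\pi_+-\pi_-)\Big|\ge\kappa_0(\gamma)>0,
$$

where $\kappa_0$ does not depend on $D$.

*Proof.* Let $T_D$ be the Chebyshev polynomial, and set

$$
p(x)=x\prod_{a=1}^3(x^2-a^2/16),\qquad\Omega(x)=p(x)T_D(x/D).
$$

Let the signed measure $\nu_0$ put mass $1/\Omega'(x)$ at each zero of $\Omega$. It is symmetric, and partial fractions give

$$
\int\frac{d\nu_0(x)}{z-x}=\frac1{\Omega(z)}.\tag{10}
$$

Expansion at infinity shows that its moments through degree $D$ vanish.

The Chebyshev zeros are $x_j=D\sin((2j+1)\pi/2D)$ for $-D/2\le j<D/2$. They satisfy $|x_j|\ge|2j+1|$ and $|\Omega'(x_j)|\ge|p(x_j)|\ge c|x_j|^7$. At the seven zeros of $p$, we have $|T_D(x/D)|\ge\cos(3\pi/8)$. Hence $\int(1+x^4)\,d|\nu_0|\le C$.

At $z=\mathrm iy$, Eq. 10 gives $\int y(x^2+y^2)^{-1}d\nu_0=\mathrm i/\Omega(\mathrm iy)$. This is real and has one sign for $y>0$. Also, $|\Omega(\mathrm iy)|\le|p(\mathrm iy)|\cosh y$. The product formula for $\cosh$ gives

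$$
\log\cosh(\gamma x)=\sum_{j\ge0}\int_{(2j+1)\pi/2\gamma}^\infty\Big(\frac2y-\frac{2y}{x^2+y^2}\Big)dy .
$$

All terms have the same sign after integration against $\nu_0$. Keeping only the first yields

$$
\Big|\int\log\cosh(\gamma x)\,d\nu_0\Big|\ge\int_{\pi/2\gamma}^\infty\frac{2\,dy}{|p(\mathrm iy)|\cosh y}.
$$

Scale $\nu_0$ by an absolute constant to obtain $\nu$ with $\int(1+x^4)\,d|\nu|\le1$. Its positive and negative parts have equal mass. Add the same atom at zero to each to obtain probability laws with $\pi_+-\pi_-=\nu$. ∎

### Loss of information along the chain

Additional trials can be discarded, so we take the largest $L$ allowed by Eq. 2. Then $V=n/L$ diverges as a power of $\log N$. Choose an even $D\in[6\log N,7\log N]$. Draw the hidden patterns uniformly and generate $X$ from $\tilde\mu$. We now regard $e_j$ as a vector in $\mathbb R^L$, indexed by trials.

Call a value of the hidden variables *good* for the data if

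$$
\max_l|e_{j,l}|\le\log N,\qquad|e_j|^2\le2L,\qquad\sum_i\xi_i^4\le2M,
$$

for all blocks and gains introduced so far. Sub-Gaussian tail bounds and the Bernstein and Hoeffding inequalities show that the true value is good with probability $1-o(N^{-2})$.

Two *replicas* are independent draws of the hidden variables from their posterior distribution. Let $G$ be the event that both are good, and let $Q_j=e_j\cdot e_j'$ be their overlap.

**Lemma 6.** Fix one target, and draw every other gain independently from either $\pi_+$ or $\pi_-$. Observe the source spins in $X$ and the other targets' spins in $Y$. Then

$$
P\big(G,\ |Q_k|>CLV^{-k/2}\big)\le e^{-LV^{-k}}.
$$

*Proof.* Suppose new data have likelihood ratio $\Lambda$ relative to fair spins, given the old data and hidden variables. For any nonnegative function $f$ of the data and two replicas,

$$
E_{\rm new}f\le\big(E_0[\Lambda\Lambda'f^2]\big)^{1/2}.\tag{11}
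$$

Under $E_0$, the replicas come from the old posterior and the new spins are fair. To prove Eq. 11, write $\langle\cdot\rangle$ for the old posterior average. The left side is $E_0[\langle\Lambda\Lambda'f\rangle/\langle\Lambda\rangle]$. Cauchy–Schwarz bounds the ratio by $\langle\Lambda\Lambda'f^2\rangle^{1/2}$, and Jensen's inequality finishes the bound.

Reveal the source blocks in order. After revealing $B_j$, define

$$
A_j=E[\mathbf 1_Ge^{c_*Q_j^2/L}],
$$

where $c_*>0$ is a small absolute constant. Initially, $A_0\le e^{4c_*L}$.

*Adding a source block.* For $B_j$, we have $\Lambda=\prod_{a,l}(1+u_{j,a}\tau_ls_{a,l})$, where $\tau_l=\tanh(\lambda e_{j-1,l}/\sqrt n)$. Put $R=u_j\cdot u_j'/n$, and assume that both replicas are good through $B_{j-1}$. Averaging $\Lambda\Lambda'$ over fair spins gives

$$
\prod_{a,l}(1+u_{j,a}u_{j,a}'\tau_l\tau_l')\le e^{|R|(|Q_{j-1}|+\log^4N)}\le Ce^{nR^2/8+4Q_{j-1}^2/n}.\tag{12}
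$$

Under the normalized tilt by $\Lambda\Lambda'$, the new spins are independent, with means

$$
\tanh\big(\lambda(u_{j,a}e_{j-1,l}+u_{j,a}'e_{j-1,l}')/\sqrt n\big).
$$

The subtraction in the definition of $e_j$ cancels the leading term of its mean, leaving

$$
E_{\rm tilt}\,e_{j,l}=\lambda Re_{j-1,l}'+O(\log^3N/n).
$$

The same holds with the replicas exchanged. Both mean vectors therefore have norm at most $|R|\sqrt L+1$.

Let $\zeta,\zeta'$ be the centered parts of $e_j,e_j'$. Their inner product is a sum of $L$ independent, uniformly subexponential variables, with total mean $RL+O(\log^2N)$. Write $S$ for its deviation from this mean. On $G$,

$$
|Q_j|\le\min\big\{2L,\ |S|+C(|R|L+\sqrt L)\big\}.
$$

Bernstein's inequality gives $P_{\rm tilt}(|S|>y)\le2e^{-cy^2/L}$ for $y\le L$. Hence, for small $c_*$,

$$
E_{\rm tilt}[\mathbf 1_Ge^{2c_*Q_j^2/L}]\le Ce^{LR^2}\le Ce^{nR^2/8}.\tag{13}
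$$

Under $E_0$, $R$ is an average of $n$ fair signs independent of the earlier variables. Thus $E_0e^{nR^2/4}\le\sqrt2$. Eqs. 11–13 and Jensen's inequality now give

$$
A_j\le CA_{j-1}^{2/(c_*V)}.
$$

Since $LV^{-k}\to\infty$, it follows that $\log A_k\le CLV^{-k}$.

*Adding the other targets.* For their spins, the average of $\Lambda\Lambda'$ is at most $\exp(\sum_i\phi_i)$, where on $G$

$$
\begin{aligned}
\phi_i&=\sum_l\tanh\frac{\beta\xi_ie_{k,l}}{\sqrt n}\tanh\frac{\beta\xi_i'e_{k,l}'}{\sqrt n}\\
&=\beta^2\xi_i\xi_i'Q_k/n+O((\log N)^C/N).
\end{aligned}
$$

Changing the sign of $\xi_i$ reverses $\phi_i$ and preserves $G$. Averaging over these signs, and using $\sum_i\xi_i^2\xi_i'^2\le2M$, gives the bound

$$
e^{\sum_i\phi_i^2/2}\le2e^{2\beta^4Q_k^2/n}\le2e^{c_*Q_k^2/2L}.
$$

Eq. 11 therefore yields $E_{\rm new}[\mathbf 1_Ge^{c_*Q_k^2/4L}]\le(2A_k)^{1/2}$. Markov's inequality completes the proof. ∎

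### Proof of the lower bound

We show that drawing all gains from $\pi_+$ or all from $\pi_-$ gives data laws at total variation distance $o(1)$. Change the law of one gain at a time, and condition on the data in Lemma 6. Apart from this target's spins $y\in\{\pm1\}^L$ in $Y$, the remaining observations are independent noise.

Relative to fair spins, the change in the conditional density of $y$ is

$$
\Big\langle\int\prod_l\Big(1+y_l\tanh\frac{\beta\xi e_{k,l}}{\sqrt n}\Big)\,d\nu(\xi)\Big\rangle .
$$

Hidden values that are not good contribute $o(N^{-2})$ to its expected $L^1$ norm. The good part has expected squared $L^2$ norm

$$
E\Big[\mathbf 1_G\iint\Psi\,d\nu\,d\nu\Big],\tag{14}
$$

where

$$
\Psi(\xi,\xi')=\prod_l\Big(1+\tanh\frac{\beta\xi e_{k,l}}{\sqrt n}\tanh\frac{\beta\xi'e_{k,l}'}{\sqrt n}\Big).
$$

On $G$, this function is holomorphic for $|\xi|,|\xi'|\le2D$, and $\log\Psi=\beta^2\xi\xi'Q_k/n+o(1)$ there. Integration against $\nu\otimes\nu$ removes every Taylor term of degree at most $D$ in either variable. Since $\nu$ is supported on $[-D,D]$, Cauchy's coefficient bound gives

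$$
\Big|\iint\Psi\,d\nu\,d\nu\Big|\le2\cdot4^{-D}\exp(4D^2\beta^2|Q_k|/n).\tag{15}
$$

If $|Q_k|\le CLV^{-k/2}$, then Eq. 2 with small $a_k$ implies

$$
\beta^2|Q_k|/n\le C\gamma^2V^{-1-k/2}\le\frac1{8D}.
$$

In this case, Eq. 15 is at most $2e^{D/2}4^{-D}\le2N^{-5}$. On the rest of $G$, it is at most $e^{C\log^2N}$, while Lemma 6 bounds the probability by $e^{-LV^{-k}}$. Thus Eq. 14 is $O(N^{-5})$.

Each replacement changes the data law by $o(N^{-2})$ in total variation. All $M$ replacements therefore change it by $o(1)$, and the same holds under $\mu$.

Under either prior, the transition is 10-regular with probability tending to one. By Eq. 9 and Lemma 5, $\sigma$ concentrates within $o(N)$ of one of two values separated by at least $\kappa_0(\gamma)M$. Suppose an estimator had error below $\kappa_0M/3$ with probability above $2/3$ on every regular network in the construction. It would identify the prior with probability at least $2/3-o(1)$, contradicting the total variation bound. Since $M\ge(\frac12-o(1))128^{-k}N$, this proves **Theorem 3**. ∎

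For the statement about pooling, take $k=0$ and keep the couplings and source fields constant. After the first transition, shift the target fields so that $e_0$ is replaced by $e_0-\sqrt n/2$. The $LT$ centered source signals are independent, observed, and uniformly sub-Gaussian with variance at most one. The proof then applies to the first bin's entropy flow with $LT$ in place of $L$.

### Proof of the thresholds

Sufficiency in Theorem 1 follows from Theorem 2 by letting $\varepsilon$ decrease slowly with $N$.

If the condition in (a) fails, then $L\le N/(\log N)^a$ along a subsequence for some $a>0$. Apply Theorem 3 with $\gamma=1$ and $2/(k+2)<a$.

If the condition in (b) fails, then $L\le BN/\log N$ along a subsequence. Apply Theorem 3 with $k=0$ and $\gamma^2\le\min(1,a_0/B)$.

For (c), take $k=0$, $\gamma=1$, and independent gains uniform on $\{0,1\}$. Even given all other gains, the Kullback–Leibler divergence from $\xi_i=0$ to $\xi_i=1$ is

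$$
LE\log\cosh(2e_0/\sqrt n)\le2L/n.
$$

By the Bretagnolle–Huber inequality [20], every guess of $\xi_i$ fails with probability at least $e^{-2L/n}/4$. By Eq. 9, the two values of $\sigma_i$ differ by $\log\cosh1+o(1)$. The expectation of $N^{-1}\sum_i\min(1,|\hat\sigma_i-\sigma_i|)$ thus stays bounded away from zero along any subsequence with bounded $L/N$. This proves **Theorem 1**. ∎

## Supplementary Note: Uniform preceding activity

Here we prove **Theorem 2(b)**. Independence of the coordinates of $X$ reduces the noise variance in Eq. 8 from $V^C$ to $CV$.

### Reduction to a covariance

Estimate $d$ by a sample mean $\hat d$ from $N^{3/4}$ fresh trials. Then $|\hat d_a|\le1$ and $E|J\hat d-\delta|^2=o(N)$. Condition on $\hat d$, and define

$$
\Phi[f](b,w)=4\operatorname{Cov}(f(H),\hat d\cdot X)-(w\cdot\hat d)Ef'(H),\qquad H=b+w\cdot\tilde X.
$$

By independence, $4\operatorname{Cov}(f(H),X_a)$ is the expected change in $f(H)$ when $X_a$ is switched from 0 to 1. Taylor's formula gives

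$$
|\Phi[f](b,w)|\le|w|^2E\sup_{|y|\le|w|}|f''(H+y)|.\tag{S1}
$$

Put $a_i=Er'(h_i(X))\in[c,1/4]$ and $\Phi_i=\Phi[r](g_i,w_i)$. Then

$$
\alpha_i:=4\operatorname{Cov}(Y_i,\hat d\cdot X)=a_i\,w_i\cdot\hat d+\Phi_i,\qquad|\alpha|^2\le CN.
$$

All $a_i$ and $\Phi_i$ can be estimated within $\varepsilon$ from $N^{1-c}$ trials. For $a_i$, this follows from the proof of Lemma 4.

For $\Phi_i$, Eq. S1 allows us to replace $r$ by a polynomial $P$. Then $\Phi[P]$ is a finite sum of powers of $b$ times homogeneous polynomials in $w$. Each homogeneous polynomial is bounded on the unit ball by Eq. S1, so its polarization is a bounded, known multilinear form. Replace $(g,J)$ by sufficiently close estimable quantities, and insert independent estimates into these forms. Replacing arguments one at a time bounds the sampling error by $V^C\sqrt{q/N}$ in $L^q$. A union bound completes the claim.

Define $f_i(y)=\hat F_i((y-\hat\Phi_i)/\hat a_i)$. By Eq. 6, with probability tending to one,

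$$
\frac1N\sum_i|f_i(\alpha_i)-\sigma_i|\le C\varepsilon .
$$

The $f_i$ are $C$-Lipschitz and bounded by $C/\varepsilon$. Reflect their restrictions to $[-1/\varepsilon,1/\varepsilon]$ to make them periodic, and take Fejér means of a sufficiently large fixed degree. This approximates $f_i(y)$ within $C\varepsilon(1+y^2)$, using bounded coefficients and finitely many frequencies. It remains to estimate $N^{-1}\sum_ic_ie^{\mathrm i\omega\alpha_i}$ for known bounded $c_i$ and fixed $\omega$.

### Removing the sampling noise

We use Fourier deconvolution [19]. Let $\hat\alpha$ be the average of

$$
2(Y-Y')\,\hat d\cdot(X-X')
$$

over $n=N/V$ fresh pairs of trials. It is unbiased for $\alpha$, and Lemma 2(ii) gives $\Sigma=\operatorname{Cov}(\hat\alpha)\preceq CVI$.

Each coordinate of a summand has $L^4$ norm at most $C\sqrt N$. Replace the summands by Gaussians one at a time. At bounded frequencies, the joint characteristic function of any two coordinates changes by at most $CV^{3/2}/\sqrt n$. Consequently, the variables

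$$
\exp(\mathrm i\omega\hat\alpha_i+\omega^2\Sigma_{ii}/2)
$$

have means $e^{\mathrm i\omega\alpha_i}+O(e^{CV}/\sqrt n)$ and covariances at most $e^{CV}(|\Sigma_{ij}|+n^{-1/2})$ in modulus. Since $\sum_{ij}|\Sigma_{ij}|\le CVN^{3/2}$, their weighted average has mean squared error at most $e^{CV}/\sqrt N$.

Finally, replace each $\Sigma_{ii}$ by its sample estimate, clipped to $[0,CV]$. This estimate has expected error at most $CV/\sqrt n$, so the replacement costs at most $e^{CV}/\sqrt n$ in $L^1$. Both errors vanish for $V=c\log N$ with $c=c(K,\varepsilon)>0$ sufficiently small. The total number of trials is $O(N/\log N)$. ∎
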